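# A cubic law for the gap relaxation of graph bisection

Claude

*Autonomous unpublished manuscript*

**Abstract**

Poljak and Rendl proposed to bound the bisection width of a graph by combining semidefiniteness with the triangle, hypermetric and gap inequalities. We determine the worst-case behaviour of this relaxation, for two parts of equal size and nonnegative edge weights.

If a graph with $n$ nodes and maximum weighted degree $\Delta$ has bisection width $\beta\Delta n$, the relaxation has value at least $\beta^3\Delta n$, up to a factor $O(\sqrt{\log n}\,\log(2/\beta))$. The exponent 3 is best possible. Up to factors $n^{\delta}$, for any fixed $\delta>0$, the worst-case ratio has order $n^2$ for weighted graphs, $n^{4/3}$ for connected unweighted graphs, and $n^{2/3}$ for connected unweighted graphs of bounded degree. With only the triangle, hypermetric and other parity inequalities, the relaxation can vanish on bounded-degree graphs of linear bisection width.

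## 1 Introduction

Let $(G,c)$ be a graph with an even number $n$ of nodes and nonnegative edge weights. Its *bisection width* $b(G,c)$ is the least weight of a cut with exactly $n/2$ nodes on each side.

Following Poljak and Rendl [15], we replace the incidence vector of a cut by a vector $y=(y_{ij})$ indexed by all pairs of nodes. Let $X$ be the symmetric matrix with unit diagonal and $X_{ij}=1-2y_{ij}$. Every bisection satisfies

$$\sum_{i<j}y_{ij}=n^2/4. \tag{1}$$

The *gap* of $w\in\mathbb R^n$ is $\gamma(w):=\min\{|w^tx| : x\in\{\pm1\}^n\}$. Every cut satisfies the *gap inequalities*

$$w^tXw\ge\gamma(w)^2\qquad\text{for all } w\in\mathbb R^n. \tag{2}$$

These were announced in [15]; we use the sharper form of Laurent and Poljak [12]. They imply $X\succeq0$ and the *parity inequalities*

$$w^tXw\ge1\qquad\text{for all } w\in\mathbb Z^n\text{ with }\textstyle\sum_i w_i\text{ odd}, \tag{3}$$

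which include the triangle and hypermetric inequalities. Put

$$\rho(G,c):=\min\{c^ty : X\succeq0,\ (1),\ (3)\},\qquad \zeta(G,c):=\min\{c^ty : (1),\ (2)\}.$$

Then $\rho\le\zeta\le b$, and $\zeta$ dominates every bound on $b$ proposed in [15]. We ask how far $\zeta$ can be from $b$.

The corresponding question is well understood when the sizes need not be exact. For sparsest cut, the semidefinite bound with triangle inequalities has ratio $O(\sqrt{\log n})$ [1], and a recent preprint shows that this is nearly attained [14]. Exact sizes add an arithmetical obstacle. On five disjoint cliques of equal even order, the semidefinite bound with triangle inequalities is zero. Grigoriev's theorem [8] gives similar examples for high levels of the sum-of-squares hierarchy. The inequalities (3) exclude these examples. The inequalities (2) go much further, since their right-hand sides solve every instance of the number partitioning problem. They have been studied for their facial structure [12] and their complexity [6], but we know of no earlier estimate of $b/\zeta$.

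In Section 2 we prove that $\zeta$ obeys a cubic analogue of Cheeger's inequality. In Sections 3 and 4, the main part of the paper, we show that the exponent is optimal and that $\rho$ obeys no such inequality. The consequences for the ratio $b/\zeta$ are as follows.

| Class of graphs | Upper bound | Lower bound (any $\delta>0$, infinitely many $n$) |
|---|---|---|
| nonnegative weights | $O(n^2\log^{3/2}n)$ | $n^{2-\delta}$ |
| connected, unweighted | $O(n^{4/3}\sqrt{\log n})$ | $n^{4/3-\delta}$ |
| connected, unweighted, bounded degree | $O(n^{2/3}\sqrt{\log n})$ | $n^{2/3-\delta}$ (degree bound depending on $\delta$) |

Section 5 treats the max-cut problem, and the last section discusses computation. Our results concern the relaxation. They do not improve Räcke's $O(\log n)$-approximation algorithm for bisection [16], which uses tree decompositions.

**Notation.** We write $b$, $\zeta$, $\rho$ when the graph is clear, and $\Delta$ for the maximum weighted degree. Unweighted graphs are simple. The weight of the edges between two sets is $c(S,T)$. If $X\succeq0$, then $X$ is the Gram matrix of unit vectors $v_i$ with $\|v_i-v_j\|^2=4y_{ij}$, and (1) says that $\sum_iv_i=0$.

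## 2 A lower bound on the relaxation

Only one consequence of the gap inequalities is needed in this section.

**Lemma 2.1** *Let $A_1,\dots,A_r$ partition the nodes, and let $\gamma$ be the gap of $(|A_1|,\dots,|A_r|)$. Then (1) and (2) imply*

$$\sum_{h=1}^r\ \sum_{\{i,j\}\subset A_h}y_{ij}\ge\gamma^2/4. \tag{4}$$

**Proof.** Choose $i_h\in A_h$ uniformly and independently. By (2), the vector $z=\sum_h|A_h|v_{i_h}$ always has norm at least $\gamma$. By (1), its mean is zero. Adding the variances of its terms, we get

$$\gamma^2\le E\|z\|^2=\sum_h\sum_{\{i,j\}\subset A_h}\|v_i-v_j\|^2 .\qquad\Box$$

We recall two known estimates. Suppose that $c(S,A\setminus S)\ge\phi|S|$ for every $S\subset A$ with $|S|\le|A|/2$. If $X\succeq0$ and $y$ satisfies the triangle inequalities, then

$$\sum_{\{i,j\}\subset A}y_{ij}\le|A|\min\left\{\frac{C\sqrt{\log n}}{\phi},\ \frac{2\Delta}{\phi^2}\right\}\sum_{\{i,j\}\subset A}c_{ij}y_{ij}, \tag{5}$$

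where $C$ is an absolute constant. The first estimate is the theorem of Arora, Rao and Vazirani [1]. The second is Cheeger's inequality $\lambda_2\ge\phi^2/(2\Delta)$ for the Laplacian of the induced subgraph; see [13].

**Theorem 2.1** *Let $b>0$, $g:=\max\{1,b/\Delta\}$ and $\ell:=\log_2(8n^2/g^2)$. Then, for an absolute constant $C$,*

$$\zeta\ \ge\ \frac{g^2\,b}{C\,n^2\,\ell\,\sqrt{\log n}}\qquad\text{and}\qquad\zeta\ \ge\ \frac{g^2\,b^2}{64\,\Delta\,n^3\,\ell^2}.$$

**Proof.** We use the standard decomposition into expanders; see [10]. Put $\phi:=b/(2n\ell)$, and call a set *large* if it has more than $g^2/(4n)$ nodes. Start from the partition with one class. While a large class $A$ contains a set $S$ with $|S|\le|A|/2$ and $c(S,A\setminus S)<\phi|S|$, split $S$ off. A node lies on the smaller side of at most $\ell$ splits. Hence the edges between the final classes weigh at most $\phi n\ell=b/2$.

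Let $\gamma$ be the gap of the class sizes. It is even, since $n$ is even. Arrange the classes in two sides whose sizes differ by $\gamma$, and move $\gamma/2$ nodes across. This gives a bisection, so $b\le b/2+\Delta\gamma/2$. Thus $\gamma\ge b/\Delta>0$, and therefore $\gamma\ge g$.

Since $y\le1$, the classes that are not large contribute at most $g^2/8$ to the left-hand side of (4). So the large classes contribute at least $g^2/8$. Summing (5) over them gives

$$\frac{g^2}{8}\le n\min\left\{\frac{C\sqrt{\log n}}{\phi},\frac{2\Delta}{\phi^2}\right\}c^ty$$

for every feasible $y$. Substituting $\phi$ completes the proof. □

**Corollary 2.1** *Let $b=\beta\Delta n>0$. There is an absolute constant $C$ such that*

*(i)* $\displaystyle\frac{\zeta}{\Delta n}\ge\frac1C\max\left\{\frac{\beta^3}{\sqrt{\log n}\,\log(2/\beta)},\ \frac{\beta^4}{\log^2(2/\beta)}\right\}$;

*(ii)* $b/\zeta\le Cn^2\log^{3/2}n$;

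*(iii)* $b/\zeta\le C(\Delta n)^{2/3}\sqrt{\log n}$ *if $G$ is connected and unweighted.*

**Proof.** For (i) use $g\ge\beta n$, and for (ii) use $g\ge1$. For (iii), the theorem gives $b=O((\Delta n)^{2/3}\sqrt{\log n}\ \zeta^{1/3})$. By (1), some pair has $y_{ij}\ge1/2$. The triangle inequalities along a path from $i$ to $j$ then give $\zeta\ge1/2$. □

**Remark 2.1** A decomposition into expanders followed by a subset-sum step was used for max-bisection by Guruswami, Makarychev, Raghavendra, Steurer and Zhou [9].

**Remark 2.2** Equal sizes are essential. For positive sizes $n_1\ne n_2$, the right-hand side of (1) becomes $n_1n_2$. On two disjoint cliques of equal order, a mixture of the empty cut and the cut between the cliques meets this equation at cost zero. It satisfies every inequality valid for cuts, although every cut with the prescribed sizes has positive weight.

## 3 Graphs on which the relaxation is weak

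The following is our main theorem.

**Theorem 3.1** *For every $0<\delta<1$ there are a constant $C_\delta$ and arbitrarily large even integers $N$ with the following property. For all integers $\lambda\ge1$ and $1\le D\le\lambda N^{1-\delta}/2$, there is an unweighted graph with $n=\lambda N$ nodes, at most $N^\delta$ components and $\Delta\le C_\delta D$, for which*

$$b\ge\lambda D/2,\qquad\zeta\le\lambda D\,N^{-2+\delta},\qquad\rho=0.$$

These graphs have $\zeta\le8C_\delta^2N^\delta\,b^3/(\Delta n)^2$. So the cubic bound is attained up to the factor $N^\delta$ and logarithms.

The graphs are obtained by inflating a smaller object. A *block system* is a graph on $m$ vertices, called *blocks*, with a vector $a$ of positive integer sizes whose sum $N$ is even. A vector $x\in\{\pm1\}^m$ is *balanced* if $a^tx=0$. Put

$$\gamma_a(w):=\min\{|w^tx| : x\text{ balanced}\}\ \ge\ \gamma(w).$$

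**Lemma 3.1** *For every $0<\delta<1$ there are block systems with $N$ arbitrarily large, with $m\le N^\delta$, with all sizes at least $N^{1-\delta}$, and with degrees bounded in terms of $\delta$, for which the following holds.*

*(i) Balanced vectors exist, but none is constant on every component.*

*Moreover, there are positive semidefinite matrices $X_0$ and $X$ with unit diagonal and $X_0a=Xa=0$ such that*

*(ii) $X_0$ satisfies (3) and has entry 1 on every edge;*

*(iii) $w^tXw\ge\gamma_a(w)^2$ for all $w\in\mathbb R^m$, and the sum of $(1-X_{uv})/2$ over the edges $uv$ is at most $N^{-2+\delta}$.*

We prove the lemma in Section 4.

**Proof of Theorem 3.1.** Replace each block $u$ by a set $V_u$ of $\lambda a_u\ge2D$ nodes. On $V_u$ place an expander of maximum degree $O(D)$, in which at least $D|S|$ edges leave every set $S$ with $|S|\le|V_u|/2$. A complete graph will do when $|V_u|=O(D)$. Otherwise take a bounded-degree expander, and replace its vertices by cliques of order $\Theta(D)$ and its edges by complete bipartite graphs.

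For each edge $uv$ of the block system, join $V_u$ and $V_v$ by a *bundle* of $\lambda D$ edges of maximum degree $D$. This is possible because both sets have at least $\max\{\lambda,D\}$ nodes.

Consider a bisection of weight $b$, and give each block the sign of its majority side. By expansion, at most $b/D$ nodes disagree with their blocks.

*Case (i). Two adjacent blocks have opposite signs.* At most $b$ edges of their bundle meet a disagreeing node, and all the others are cut. Thus $b\ge\lambda D-b$.

*Case (ii). The sign vector $x$ is constant on the components.* Then $a^tx$ is even and, by Lemma 3.1(i), nonzero. So at least $\lambda$ nodes disagree with their blocks, and $b\ge\lambda D$.

Now give each node the Gram vector of its block in $X$. Equation (1) follows from $Xa=0$. Given coefficients on the nodes, add them up within each block. This leaves the quadratic form unchanged and cannot decrease the gap. Hence (2) holds. Only bundles contribute to the cost, which is at most $\lambda DN^{-2+\delta}$. The same construction with $X_0$ gives $\rho=0$. □

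**Corollary 3.1** *The three lower bounds in the table of Section 1 hold.*

**Proof.** For the first, take $\lambda=D=1$. For the other two, connect the components by a path of at most $N^\delta$ new edges. This does not decrease $b$, and it increases $\zeta$ by at most $N^\delta$.

The choice $\lambda=\lceil\sqrt N\rceil$, $D=\lfloor\lambda N^{1-\delta}/2\rfloor$ gives $n=O(N^{3/2})$ and $b/\zeta=\Omega(N^{2-2\delta})$. The choice $\lambda=N^2$, $D=1$ gives bounded degree, $n=N^3$ and $b/\zeta\ge N^{2-\delta}/4$. Since $\delta$ is arbitrary, the bounds follow. □

**Remark 3.1** Fix $N$, take $D=1$ and let $\lambda\to\infty$. We obtain bounded-degree graphs with $b=\Omega(n)$ and $\rho=0$. In contrast, Corollary 2.1(i) shows that $\zeta=\Omega(n)$ on every bounded-degree family with $b=\Omega(n)$.

## 4 Construction of the block system

The sizes of the components will be random modulo a prime. There will be slightly too few of them to admit an exact balance, but enough that no single linear form can detect the failure by more than a very small margin. A small admixture of true bisections will cover that margin.

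Fix $d:=\lceil31/\delta\rceil$. Throughout the section $k$ is sufficiently large, and implied constants may depend on $d$. Let $t:=\lfloor2^{k/d}\rfloor$, and let $p$ be a prime between $2^{k+2}$ and $2^{k+3}$. Thus $4t^d\le p=O(t^d)$, and $t$ exceeds any fixed power of $k$.

### 4.1 The sizes

The system has two kinds of components.

* There are $k$ isolated blocks, called *singles*, with sizes $a_1,\dots,a_k\in[p,2p)$ chosen below.
* There are $M$ identical *stars*, each of total size $p$. Put $q:=\lfloor p/(4d)\rfloor$. For $i=0,\dots,d-1$, a star has a leaf of type $i^+$ and size $q+t^i$, and a leaf of type $i^-$ and size $q$. Its centre takes the remaining size.

We choose $M\in\{t^4,t^4+1\}$ so that $N$ is even. Then $t^{d+4}\le N\le t^{d+5}$, $m\le t^5$, and all sizes are at least $t^{d-1}$. This gives the numerical conditions on the system in Lemma 3.1.

For $j\in\mathbb Z^d$ put $\operatorname{val}(j):=\sum_{i=0}^{d-1}j_it^i$. Order the grid $\{0,\dots,t-1\}^d$ increasingly by any linear function that is injective on it. A *run* consists of $t$ consecutive points in such an order. A set $A\subset\mathbb Z_p$ is *admissible* if

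$$A=\{2r\operatorname{val}(j^*-j)\bmod p\ :\ j\in R\}$$

for some run $R$ with last point $j^*$ and some integer $1\le r\le k^2$.

An admissible set has $t$ elements. The orders correspond to regions of an arrangement of at most $t^{2d}$ hyperplanes in $\mathbb R^d$, so there are $O(t^{2d^2})$ of them. Hence there are at most $2^{(2d+2)k}$ admissible sets.

For $s\in\{\pm1\}^k$ we write $\sigma(s):=\sum_{i=1}^ka_is_i \bmod p$.

**Lemma 4.1** *The sizes $a_1,\dots,a_k$ can be chosen with the following properties.*

*(i) $\sigma(s)\ne0$ for every $s\in\{\pm1\}^k$.*

*(ii) $\sum_{i=1}^k\operatorname{dist}(\kappa a_i/p,\mathbb Z)^2\ge2$ for every integer $\kappa$ not divisible by $p$.*

*(iii) Let $A$ be admissible, and prescribe any two coordinates of $s$. There is a distribution on the vectors $s$ with these coordinates and with $\sigma(s)\in A$, under which $|Es_i|\le k^{-4}$ and $|Es_is_j|\le k^{-4}$ for all distinct unprescribed $i,j$.*

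**Proof.** Choose the residues of the $a_i$ uniformly and independently. Property (i) fails with probability at most $2^k/p\le1/4$. If (ii) fails for a given $\kappa$, then all but $O(1)$ of the distances are at most $1/32$. This has probability at most $k^{O(1)}15^{-k}=o(1/p)$. For (iii) we use a moment estimate.

*Claim.* Let $A\subset\mathbb Z_p$ have $t$ elements, and put $f:=(p/t)1_A-1$ and $h:=k-4$. Let $Z$ be the average of $f(\sum_{i\le h}a_is_i)$ over $s\in\{\pm1\}^h$. For every constant $C$ there is an even constant $Q$ with $EZ^Q=O(2^{-Ch})$.

The function $f$ has mean zero, $E|f|\le2$ and $\max|f|=O(2^{(1-1/d)h})$. Expand $EZ^Q$ as an average over $Q\times h$ sign matrices, with one factor $f$ for each row. Since $p>Q!$, every set of rows has the same rank over $\mathbb Z_p$ as over $\mathbb R$.

If some row is outside the span of the others, its factor is independent of the others, and the term vanishes. Consider the remaining matrices of rank $Q-\kappa$, where $\kappa\ge1$. The factors belonging to a basis of the rows are independent. So each term is $O(2^{(1-1/d)h\kappa})$.

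There are $O(1)$ possible column spaces, and each contains at most a fraction $2^{-\kappa}$ of $\{\pm1\}^Q$. Thus these matrices contribute $O(2^{-\kappa h/d})$, which suffices when $\kappa\ge Cd$.

Let $\kappa<Cd$. Every row occurs in a linear relation among the rows. So one of the $\kappa$ relations in a basis has at least $Q/\kappa$ nonzero coefficients. By Erdős's form of the Littlewood–Offord lemma [3], at most a fraction $\sqrt{\kappa/Q}$ of the sign vectors satisfy this relation. The contribution is therefore $O((2^\kappa\sqrt{\kappa/Q})^h)$. This is $O(2^{-Ch})$ if $Q$ is large enough, and the claim follows.

Take $C=2d+3$. By Markov's inequality, $|Z|>k^{-5}$ has probability $k^{O(1)}2^{-Ck}$. Prescribing four coordinates of $s$ and conditioning on the corresponding sizes only translates $A$. Apply a union bound over the admissible sets and the prescriptions. With probability $1-o(1)$, every prescription of four coordinates has $(1\pm k^{-5})2^ht/p$ completions with $\sigma(s)\in A$, for every admissible $A$. The uniform distribution then satisfies (iii). □

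Fix such sizes. A sign vector that is constant on the components has $a^tx\equiv\sigma(s)\not\equiv0\pmod p$, so it is not balanced.

There is, however, a balanced vector $\bar x$ in which each of the $2d+1$ types of star block has at least $M/3$ blocks of each sign. To find it, give the singles and $\lfloor M/2\rfloor$ stars the sign $+$, and the other stars the sign $-$. The signed size is even and has absolute value $O(kp)$. Reversing a leaf $i^+$ and a leaf $i^-$ of opposite signs changes it by $\pm2t^i$, with either sign available. By expansion in base $t$, some $O(kt)$ such changes reduce it to zero. This proves Lemma 3.1(i).

### 4.2 The matrices

Give the singles orthonormal vectors $e_1,\dots,e_k$, and put $z:=\sum_i(a_i/p)e_i$. Let $g_1,\dots,g_M$ be the unit vectors of a regular simplex, with sum zero and orthogonal to all $e_i$. Give every block of star $j$ the unit vector

$$u_j:=-z/M+\sqrt{1-\|z\|^2/M^2}\;g_j .$$

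Let $X_0$ be the resulting Gram matrix. Then $X_0a=0$, every edge has entry 1, and entries between different components have absolute value at most $2/M$.

Given $w\in\mathbb R^m$, let $W_K$ be the sum of $w$ over the component $K$. Let $\mu$ be the mean of these sums over the stars. Since $\|z\|^2\le4k\le M$, we have

$$w^tX_0w\ \ge\ \sum_{\text{singles }i}(W_i-\mu a_i/p)^2+\sum_{\text{stars }j}(W_j-\mu)^2. \tag{6}$$

**Lemma 4.2** *The matrix $X_0$ satisfies the parity inequalities.*

**Proof.** Let $w$ be integral with odd sum. The last sum in (6) equals $\frac1M\sum_{j<l}(W_j-W_l)^2$. It is at least 1 unless all stars have a common value $\kappa$, apart from at most one exceptional star $j$ with value $\kappa\pm1$.

In the remaining case put $v:=\sum_i(W_i-\kappa a_i/p)e_i$. Then $w^tX_0w$ equals $\|v\|^2$ if there is no exceptional star, and $\|v\pm u_j\|^2$ otherwise. If $\|v\|\ge\sqrt2$, projection on the span of the $e_i$ shows that both quantities exceed 1. By Lemma 4.1(ii), this covers every $\kappa$ not divisible by $p$.

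If $p$ divides $\kappa$, subtract $(\kappa/p)a$ from $w$. This preserves the form and, as $N$ is even, the parity. So we may assume $\kappa=0$. Without an exceptional star, $v$ is integral with odd sum, and $\|v\|\ge1$. With one, $v$ is integral with even sum, so $v=0$ or $\|v\|\ge\sqrt2$. In each case the form is at least 1. □

This proves Lemma 3.1(ii). Next put

$$H(w):=\max\{|w^tx| : x\text{ balanced}\}.$$

Among the bases of the span of the balanced vectors that consist of balanced vectors, choose one of maximum volume. This is a barycentric spanner in the sense of [2]: by Cramer's rule, every balanced vector has coordinates in $[-1,1]$ in this basis. Let $X_1$ be the average of $xx^t$ over the basis. Then $X_1a=0$ and

$$w^tX_1w\ge\gamma_a(w)^2,\qquad w^tX_1w\ge H(w)^2/m^2. \tag{7}$$

We define

$$X:=(1-\varepsilon)X_0+\varepsilon X_1,\qquad\varepsilon:=t^{16-2d}.$$

### 4.3 Changing the balance at little cost

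Given $w$ and signs $x_u$ on some blocks, call $\sum a_ux_u$ their *signed size* and $\sum w_ux_u$ their *value*. The next lemma shows that cutting a few stars produces many residues of the signed size at a very small value. We also control the sign of that value, which matters when a gap inequality is nearly tight.

**Lemma 4.3** *Let $H:=H(w)>0$ and $\xi:=t^{3-d}H/k^3$. Suppose that some star has $W_j=0$. Then any collection of at least $M/2$ stars contains a subcollection $\mathcal O$ for which there is an admissible set $A$ with the following property. For every $\theta\in A$, the blocks of $\mathcal O$ have signs whose value lies in $[-\xi,0]$, and whose signed size is congruent to $-\theta$ modulo $p$ and at most $k^2p$ in absolute value.*

**Proof.** Let $\bar w_\tau$ be the coefficient of the block of type $\tau$ in a star with $W_j=0$.

*Claim 1.* Blocks of the same type have coefficients differing by at most $H$. Moreover, $f_i:=\bar w_{i^+}-\bar w_{i^-}$ is $O(H)$ in absolute value.

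Permuting the signs of $\bar x$ within a type preserves balance. Comparing two such vectors that differ by one transposition gives the first assertion.

Now let $(\nu_\tau)$ be an integer relation among the sizes of the types, with $\|\nu\|_1\le M/3$. Reverse $|\nu_\tau|$ signs of type $\tau$ in $\bar x$, in the direction given by the sign of $\nu_\tau$. The result is balanced, and hence

$$\Big|\sum_\tau\nu_\tau\bar w_\tau\Big|\le(1+\|\nu\|_1)H .$$

The relation $t\cdot t^i=t^{i+1}$ gives $|f_i-f_{i+1}/t|\le3H$. So $|f_i-\kappa t^i|\le6H$, where $\kappa:=f_{d-1}/t^{d-1}$. Write $p=\sum_ip_it^i$ with integers $0\le p_i=O(t)$. A whole star has size $p$, and $\sum_\tau\bar w_\tau=0$. Thus $|\sum_ip_if_i|=O(tH)$, which gives $|\kappa|p=O(tH)$. The claim follows because $p\ge t^d$.

A *group* consists of $2t$ disjoint sets of stars, called *petals*, of a common cardinality $r$ with $1\le r\le k^2$. For each type, sum $w$ over the blocks of that type in a petal. The *discrepancy* of the group is the largest difference between two such sums for the same type.

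*Claim 2.* Any $4tk^4$ stars contain a group of discrepancy at most $Ht^{-d}$.

Put $h:=k^2$. Round every difference $w_u-\bar w_\tau$, where $u$ has type $\tau$, to the nearest multiple of $Ht^{-d-1}$. To each set of $h$ stars assign the vector of its $2d+1$ rounded sums. There are at most $(3ht^{d+1})^{2d+1}\le2^h$ such vectors, and at least $(4th)^h$ sets. So more than $h!\,(2t-1)^h$ sets have the same vector.

By the sunflower lemma of Erdős and Rado [4], some $2t$ of them have a common pairwise intersection. Delete this intersection. The remaining petals have equal rounded sums, so the discrepancy is at most $hHt^{-d-1}\le Ht^{-d}$. This proves the claim.

Apply Claim 2 repeatedly to obtain $2t(2d+1)+1$ disjoint groups. They use $O(t^2k^2)$ stars, which form $\mathcal O$. Let the *working group* be one of least discrepancy $e$, and let $r$ be its petal size.

In every other group, and for each type, give the sign $+$ to the $t$ petals with the smallest sums and $-$ to the others. Such a group has signed size zero, and its value lies between $-t(2d+1)Ht^{-d}$ and $-e$.

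Let $F_i$ be the sum for type $i^+$ minus the sum for type $i^-$ in one fixed petal of the working group. By Claim 1, $\|F\|_1=O(k^2H)$. Order the grid by $j\mapsto F^tj$, breaking ties by a small perturbation of $F$, and divide it into $t^{d-1}$ runs. On one of these runs, $R$, the function varies by at most $t^{2-d}\|F\|_1$. Let $A$ be the admissible set defined by $R$ and $r$.

Let $\theta\equiv2r\operatorname{val}(j^*-j)$ with $j\in R$, and put $\nu:=j-j^*$. Assign signs in the working group as follows. On type $i^+$, give $t+\nu_i$ petals the sign $+$ and the others $-$. On type $i^-$ use the opposite signs. On the centres, give $t$ petals each sign.

The signed size is $2r\operatorname{val}(\nu)$, as required. The value differs from $2F^t\nu\le0$ by at most $2t(2d+1)e$. The other groups contribute at most $-2t(2d+1)e$, so the total value is nonpositive. Its absolute value is $O(k^2t^{2-d}H)\le\xi$. □

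### 4.4 Verification of the gap inequalities

**Lemma 4.4** *For every $w\in\mathbb R^m$,*

$$\gamma_a(w)\le\max\left\{\sqrt{w^tX_0w},\ t^{3-d}H(w)\right\}.$$

**Proof.** We may assume $H(w)>0$. Neither side changes when a multiple of $a$ is added to $w$, and this shifts all star sums $W_j$ equally.

Sort the stars by $W_j$. The middle third of the list contains at least $M/(4t)$ disjoint sets of $t$ consecutive stars. Choose the set on which $W_j$ varies least, and call its stars *spare*. Shift $w$ so that one spare star has $W_j=0$.

Put $L:=k^3$, and let $\omega$ be the $L$-th largest value of $|W_j|$ among the stars. All values in the middle third lie in $[-\omega,\omega]$. So a spare star has $|W_j|\le8t\omega/M$, and the spare stars together have $\sum|W_j|\le\omega$.

Call a component *active* if it is a single or one of $L$ stars with the largest $|W_j|$. These stars can be chosen outside the spare set. With $K$ ranging over the active components, put

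$$\alpha:=\max|W_K|,\qquad T:=\sum|W_K|-\alpha,\qquad U:=\sum W_K^2 .$$

Then $T\ge(L-1)\omega$.

Let $\mathcal F$ consist of the active stars and the two singles with the largest $|W_i|$. It contains a component with $|W_K|=\alpha$, which we call the *top*. Let $T'$ be the sum of $|W_K|$ over the other members of $\mathcal F$. Every single outside $\mathcal F$ has $|W_i|\le T'$, so $T'\ge T/k$.

Apply Lemma 4.3 to the stars that are neither active nor spare, obtaining $\mathcal O$ and $A$.

*Claim.* Give the active components any signs $s_K$ such that the singles satisfy $\sigma(s)\in A$, and put $S:=\sum W_Ks_K$. Then there is a balanced $x$ with

$$S-4\omega-\xi\ \le\ w^tx\ \le\ S+4\omega. \tag{8}$$

Sign the blocks of $\mathcal O$ as in Lemma 4.3, with $\theta=\sigma(s)$. Give the remaining stars, other than the spare ones, alternating signs in their sorted order. Their value is at most $3\omega$ and their signed size at most $p$, in absolute value.

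The signed size so far is $hp$, where $h$ is an integer with $|h|\le2k+k^2+L+1\le t$. Since $N$ is even and $p$ is odd, $h\equiv t\pmod 2$. The $t$ spare stars can therefore cancel it, and they change the value by at most $\omega$. This proves the claim.

We may now prescribe any signs on $\mathcal F$ and draw the signs of the other singles from the distribution in Lemma 4.1(iii). Every outcome satisfies the hypothesis of the claim. We distinguish two cases.

*Case (i). $T\le\alpha/2$.* Let the top contribute $+\alpha$, and let every other member of $\mathcal F$ contribute $-|W_K|$. Then $S\ge\alpha/2\ge4\omega$ always, and $ES\le\alpha-T/k+k^{-4}T$. By (8) and $\omega\le T/(L-1)$, some balanced $x$ satisfies

$$-\xi\le w^tx\le\alpha-T/(2k).$$

Let $v_K$ be the Gram vector of the component $K$ in $X_0$. Project $\sum_KW_Kv_K$, summed over all components, on the vector of the top. This gives

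$$\sqrt{w^tX_0w}\ \ge\ \alpha-\frac2M(T+M\omega)\ \ge\ \alpha-\frac T{2k},$$

and the lemma follows in this case.

*Case (ii). $T>\alpha/2$.* At least $M/4$ inactive stars have $\mu W_j\le0$, and each contributes at least $\mu^2$ to (6). Therefore

$$w^tX_0w\ \ge\ U-4|\mu|\sqrt{(k+L)U}+\frac{M\mu^2}4\ \ge\ U-\frac{16(k+L)U}{M}\ \ge\ U-\frac{\alpha^2}{6k}, \tag{9}$$

where the last step uses $U\le(k+L)\alpha^2$.

Process $\mathcal F$ in decreasing order of $|W_K|$, starting with the contribution $+\alpha$, and make each further contribution oppose the current sum. Let $\alpha'$ be the second largest $|W_K|$ in $\mathcal F$. If the sum never becomes negative, it ends at $\alpha-T'$, where $T'\ge\alpha/(2k)$. Otherwise its final absolute value is at most $\alpha'$. In both cases its square is at most $\alpha^2$, and also at most $\alpha^2+\alpha'^2-\alpha^2/(2k)$.

The means and correlations of the other singles add at most $2k^{-2}\alpha^2$ to $ES^2$. Besides its two largest members, $\mathcal F$ contains at least $L-2$ stars with $|W_j|\ge\omega$. Hence an outcome with $S^2\le ES^2$ satisfies

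$$S^2\le k\alpha^2\qquad\text{and}\qquad S^2\le U-\frac{\alpha^2}{3k}-(L-2)\omega^2 .$$

Take the corresponding $x$ from (8). If $\xi>\alpha/k^2$, then

$$|w^tx|\le(\sqrt k+4)\alpha+\xi\le k^3\xi=t^{3-d}H(w).$$

If $\xi\le\alpha/k^2$, we use $8\sqrt k\,\alpha\omega\le\alpha^2/(12k)+192k^2\omega^2$ to obtain

$$(w^tx)^2\le S^2+2\sqrt k\,\alpha(4\omega+\xi)+32\omega^2+2\xi^2\le U-\frac{\alpha^2}{6k}.$$

By (9), this is at most $w^tX_0w$. □

**Proof of Lemma 3.1(iii).** If $\gamma_a(w)^2\le w^tX_0w$, the first inequality in (7) gives $w^tXw\ge\gamma_a(w)^2$. Otherwise Lemma 4.4, the second inequality in (7) and $m\le t^5$ give

$$w^tXw\ge\varepsilon H(w)^2/m^2\ge t^{6-2d}H(w)^2\ge\gamma_a(w)^2 .$$

There are at most $t^5$ edges, and each has $(1-X_{uv})/2\le\varepsilon$. Their total is at most

$$t^{21-2d}\le N^{-2+31/(d+5)}\le N^{-2+\delta}.\qquad\Box$$

**Remark 4.1** Theorem 3.1 remains true if the matrix is also required to extend to level $\lfloor N^{\delta/10}\rfloor$ of the sum-of-squares hierarchy for bisection. Here the gap inequalities are imposed on the second moments only.

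Indeed, let $r$ be real with $M/3\le r\le2M/3$. Grigoriev [8] gives a symmetric normalized linear functional on polynomials in $0/1$ variables $z_1,\dots,z_M$. It is nonnegative on squares of polynomials of degree at most $M/4$, and it vanishes on the multiples of $\sum z_j-r$ of degree at most $M/2$. Apply it to the stars with $r=(M-\sum_ia_is_i/p)/2$, and average over uniform signs $s$ of the singles. Symmetry and the balance equation force the second moments to be $X_0$. The matrix $X_1$ comes from a distribution on bisections, so $X$ extends as well.

## 5 Max-cut problem

Poljak and Rendl also asked for the worst-case ratio of their semidefinite bound for max-cut. It is the constant $\alpha_{GW}=0.878\ldots$, by Goemans and Williamson [7] and Feige and Schechtman [5].

Khot and Saket [11] and Raghavendra and Steurer [17] proved more. For every $R$ and $\varepsilon>0$, there are a nonnegatively weighted graph and a matrix $X\succeq0$ with unit diagonal that have two properties. Every principal submatrix of $X$ of order at most $R$ is a convex combination of cut matrices $xx^t$. The maximum cut is at most $(\alpha_{GW}+\varepsilon)c^ty$.

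A short argument extends their result to all gap inequalities.

**Theorem 5.1** *For nonnegative weights, the infimum of the ratio between the maximum cut and $\max\{c^ty : (2)\}$ equals $\alpha_{GW}$.*

**Proof.** The ratio is at least $\alpha_{GW}$ by [7]. Take $X$ as above with $R\ge1/\varepsilon$, and put $X':=(1-\varepsilon)X+\varepsilon I$. This keeps the condition on submatrices and at least a fraction $1-\varepsilon$ of the objective value. It suffices to show that $X'$ satisfies (2).

Scale $w$ so that $\gamma(w)=1$. If $\|w\|^2\ge1/\varepsilon$, the term $\varepsilon I$ suffices. Otherwise write $w=w'+w''$, where $w'$ holds the entries of absolute value at least 1. There are at most $R$ of them.

Fix any signs $x$ with $w'^tx\ge0$, and make all terms of $w''$ positive. The total is nonnegative, hence at least 1. Reverse the terms of $w''$ one at a time. Each step lowers the total by less than 2, and the total cannot enter $(-1,1)$. So it stays at least 1. This shows $\gamma(w')\ge1+\|w''\|_1$, and consequently

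$$\sqrt{w^tX'w}\ \ge\ \sqrt{w'^tX'w'}-\|w''\|_1\ \ge\ \gamma(w')-\|w''\|_1\ \ge\ 1.\qquad\Box$$

## 6 Computational aspects

### 6.1 A bound computable in polynomial time

The cubic bound does not require separation over all gap inequalities. The right-hand side of (4) is found by dynamic programming, since the class sizes sum to $n$.

If $b>0$, it lies between some edge weight and $n^2$ times that weight. So we can list polynomially many numbers $b'$, one of which lies in $[b/2,b]$. For each $b'$, run the decomposition of Theorem 2.1 with $b'$ in place of $b$, finding the cuts by the randomized algorithm of [1]. The large classes then have expansion $\Omega(\phi/\sqrt{\log n})$.

Add the resulting inequalities (4) to (1), the triangle inequalities and $X\succeq0$. This semidefinite program has polynomial size. With high probability it satisfies the first bound of Theorem 2.1, with one more factor $O(\sqrt{\log n})$. By Theorem 3.1, all the remaining gap inequalities together do not improve its worst-case exponents.

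### 6.2 Open questions

We do not know whether the exponent 4 in Corollary 2.1(i) is optimal among bounds that do not depend on $n$.

Remark 4.1 does not cover the stronger hierarchy in which the inequalities (2) or (3) are themselves multiplied by squares of polynomials. We do not know whether a polylogarithmic level of that hierarchy has a polylogarithmic ratio for bisection.
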